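# A Pathwise Analysis of Risk-Sensitive Online Selection with Bounded Adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who randomizes posted prices may care about unlucky outcomes and may be allowed only a few price changes. Nekouyan, Sun, Boutaba and Tan address both concerns with a mechanism that draws all its prices from one random seed. They bound its competitive ratio under conditional value-at-risk (CVaR) in four regimes, using three primal-dual analyses and a rounding argument. We derive all four theorems from a single inequality that holds for every seed. Its proof caps each buyer's value at the highest price that buyer can face, and then counts sales. The result is a necessary and sufficient condition for a pricing design to be $\alpha$-competitive. It also shows that their general design achieves half the ratio proved for it.

## 1 Introduction

Randomized posted prices are an effective way to sell $k$ units to buyers whose values are chosen adversarially in $[L,U]$. A single random price already attains the optimal ratio $1+\ln(U/L)$ for expected welfare [2], but with constant probability it may sell nothing. Raising the price as stock runs down reduces this risk [3], at the cost of frequent price changes.

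Nekouyan, Sun, Boutaba and Tan [1] formalize this tension as the problem ROS-$(\delta,\Delta)$. Welfare is averaged over the worst $\delta$-fraction of outcomes, and the price may change at most $\Delta$ times. Their general guarantee is Theorem 3 of [1]. Theorems 1, 2 and 4 of that paper give optimal designs in three boundary regimes.

The proofs in [1] treat the regimes separately. Three of them construct a random dual solution and check its feasibility by cases, and the fourth compares the mechanism with a fractional algorithm. We give one short argument that covers all four (Table 1).

| Regime | Proof in [1] | Conclusion here |
|---|---|---|
| $\delta=1$ (Theorem 1) | Primal-dual; four cases, two analytic lemmas | Same |
| $\Delta=0$ (Theorem 2) | Primal-dual on the worst seeds | Same |
| $\delta<1$, $\Delta\ge1$ (Theorem 3) | Primal-dual on the worst seeds | Same design, half the ratio |
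| $\Delta=k-1$ (Theorem 4) | Fractional algorithm and rounding | Extended to all nondecreasing reservation vectors |

*Table 1: The results of [1]. We keep their numbering.*

### 1.1 Our Contribution and Techniques

We prove an exact criterion for $\alpha$-competitiveness (Theorem A). The guarantees of [1] follow by substituting their pricing functions into it. The proof rests on two observations.

First, when the pairs (price level, seed) are ordered lexicographically, their sell-out times are nondecreasing. This merges and sharpens Lemmas 1 and 2 of [1], and we prove it directly from a recursion.

Second, the part of a buyer's value above the highest price she can face is collected under every seed. Every level priced below her remaining value has opened by the time she arrives, so it either sells out or sells to her. The counting argument used for a single price by Sun et al. [2] therefore applies to each level separately.

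The cap on values is the new step. It gives a lower bound on welfare for every seed, and superadditivity of CVaR completes the proof. We need no dual program, and we never identify the worst seeds of an instance. Appendix A gives further credits.

## 2 Problem Setting

A seller holds $k$ units. Buyers $t=1,\dots,T$ arrive in order, and buyer $t$ takes one unit if stock remains and her private value $v_t$ is at least the posted price. The seller does not know $T$ and may change the price at most $\Delta\le k-1$ times. The welfare $\mathrm{ALG}$ is the total value of the buyers served, which equals revenue plus buyer utility. The benchmark $\mathrm{OPT}$ is the largest total value of at most $k$ buyers.

**Definition 1.** For $\delta\in(0,1]$ and a bounded random variable $X$,
$$\mathsf{CVaR}_\delta[X]=\sup_{u\in\mathbb R}\Big\{u-\tfrac1\delta\,\mathbb E(u-X)_+\Big\}.$$
An algorithm is *$\alpha$-competitive* if $\mathrm{OPT}\le\alpha\,\mathsf{CVaR}_\delta[\mathrm{ALG}]$ on every instance. Its *ratio* is the least such $\alpha$.

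**Assumption 1.** All values lie in a known interval $[L,U]$ with $0<L<U$.

The case $L=U$ is trivial. We write $\theta=U/L$, $m=\Delta+1$ and $\tau=1-\delta$. We use two standard facts about CVaR (see [12]).

- **(F1)** $\mathsf{CVaR}_\delta$ is monotone and positively homogeneous, commutes with adding constants, and is at most the mean. It is superadditive because $(u+u'-X-X')_+\le(u-X)_++(u'-X')_+$.
- **(F2)** If $g$ is bounded and nondecreasing and $V$ is uniform on $(0,1)$, then $\mathsf{CVaR}_\delta[g(V)]=\frac1\delta\int_0^\delta g$. Indeed, $\mathbb E(u-g(V))_+\ge\int_0^\delta(u-g)$, with equality at $u=g(\delta-)$.

### 2.1 The Algorithm: Correlated Prices on a Single Axis

A *design* consists of positive integers $q_1,\dots,q_m$ summing to $k$, called the reservation vector, and nondecreasing functions $\phi_j:[0,1]\to[L,U]$ with $\phi_j(1)\le\phi_{j+1}(0)$. The mechanism cPPM-$\phi$ of [1] draws one uniform seed $R$. It sells $q_1$ units at price $\phi_1(R)$, then $q_2$ units at price $\phi_2(R)$, and so on. We discard the null event $R=0$ and call the execution with $R=r$ *run $r$*.

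A design is *regular* if $q_1\le\dots\le q_m$, or if $\phi_1$ is constant and $q_2\le\dots\le q_m$. These are the two conditions used in [1].

Give level $j$ of run $r$ the *position* $s=j-1+r\in(0,m]$, and put
$$\Phi(s)=\phi_j(r),\qquad q(s)=q_j .$$
Then $\Phi$ is nondecreasing, and the preceding level of the same run has position $s-1$. Set $G=0$ on $(-1,0]$, and for $s\in(0,m]$ and $z\in[0,m]$ define
$$G(s)=G(s-1)+\frac{q(s)}k\,\Phi(s),\qquad B(z)=\frac1\delta\int_{z-1}^{z-\tau}G(s)\,ds. \tag{1}$$
Thus $kG(s)$ is the revenue from selling out the level at $s$ and all earlier levels of its run. The function $B$ is continuous. Splitting its integral at $i-1$ gives, for $1\le i\le m$ and $x\in[0,1]$,
$$k\delta\,B(i-1+x)=\sum_{j<i}q_j\int_x^{\min\{1,x+\delta\}}\phi_j+\sum_{j\le i}q_j\int_0^{(x-\tau)_+}\phi_j . \tag{2}$$
This is the delay integral of [1]. In particular, $k\delta B(i)=\sum_{j\le i}q_j\int_0^\delta\phi_j$.

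## 3 Main Results

We state the criterion first and then go through the four regimes. Complete proofs are in Appendices B and C.

**Theorem A (Exact Criterion).** *Let $\delta\in(0,1]$. With a regular design, cPPM-$\phi$ is $\alpha$-competitive if and only if*
$$\Phi(z)\le\max\{L,\alpha B(z)\}\ \text{ for all }z\in(0,m],\qquad\text{and}\qquad U\le\alpha B(m). \tag{3}$$

*Proof Sketch of Theorem A.* Let $kX_v$ be the revenue obtained when batches of $k$ buyers arrive with values rising slowly from $L$ towards $v$. On an arbitrary instance, each buyer $t$ of the optimum accounts for welfare at least $v_t-w_t+X_{w_t}$ in every run, where $w_t$ is her capped value. Condition (3) says that $\mathsf{CVaR}_\delta[X_v]\ge v/\alpha$ for all $v$. Summing over buyers gives sufficiency, and the rising instances give necessity. See Appendix B.

**Risk-Neutral Pricing.** For $\delta=1$, the classical exponential price curve satisfies (3) with equality.

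**Theorem 1.** *Let $\delta=1$, $q_1\le\dots\le q_m$, $\alpha=1+\ln\theta$ and $\psi(y)=L\max\{1,e^{\alpha y-1}\}$. With*
$$\phi_j(x)=\psi\Big(\frac{q_1+\dots+q_{j-1}+q_jx}{k}\Big),$$
*cPPM-$\phi$ is $\alpha$-competitive. No online algorithm has a smaller ratio, for any $\delta\in(0,1]$.*

**Risk-Sensitive Fully-Static Pricing.** With one level, equality in (3) can be solved explicitly.

**Theorem 2.** *Let $\delta\in(0,1]$, $\Delta=0$ and*
$$\phi_1(x)=L\Big[1+\sum_{j\ge1}\frac{(\alpha/\delta)^j}{j!}\Big(x-\frac\delta\alpha-j\tau\Big)_+^{\,j}\Big]. \tag{4}$$
*Exactly one $\alpha\ge1$ gives $\phi_1(1)=U$. For this value, cPPM-$\phi$ has ratio $\alpha$, and no static pricing scheme has a smaller ratio.*

**Risk-Sensitive $\Delta$-Dynamic Pricing.** The general design of [1] satisfies (3) with a factor of two to spare.

**Theorem 3.** *Let $\delta\in(0,1)$, $\Delta\ge1$, $q_2\le\dots\le q_m$, $\alpha\ge1$ and $c=\alpha/(2k\delta)$. Let $\phi_1\equiv L$. For $i\ge2$, let $\phi_i$ be the continuous solution of*
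$$\phi_i'(x)=\begin{cases}c\sum_{j=2}^{i-1}q_j\big(\phi_j(x+\delta)-\phi_j(x)\big),&x<\tau,\\[3pt] c\sum_{j=2}^{i-1}q_j\big(\phi_j(x-\tau)-\phi_j(x)\big)+c\,q_i\phi_i(x-\tau),&x>\tau,\end{cases} \tag{5}$$
*with $\phi_i(0)=c\sum_{j<i}q_j\int_0^\delta\phi_j$. If*
$$\alpha=\frac{2kU\delta}{\sum_{j=1}^m q_j\int_0^\delta\phi_j},$$
*then cPPM-$\phi$ is $(\alpha/2)$-competitive.*

Theorem 3 of [1] further assumes that $q_1=\lceil k/\alpha\rceil$ and that $\alpha$ is the unique solution of the last equation. It establishes $\alpha$-competitiveness.

**Risk-Sensitive Fully-Dynamic Pricing.** Imposing equality in (3) gives the best design for a given reservation vector. Theorem 4 of [1] is contained in the case $q_1=\dots=q_k=1$ of the next statement.

**Theorem 4.** *Let $\delta\in(0,1)$ and $q_1\le\dots\le q_m$.*

1. *For each $\alpha\ge1$, the equation $\Phi=\max\{L,\alpha B\}$ has a unique solution $\Phi^\alpha$. For exactly one value $\alpha=\alpha_q$, this solution satisfies $\alpha=kU\delta\big/\sum_jq_j\int_0^\delta\phi_j$.*
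2. *The design $\Phi^{\alpha_q}$ has ratio $\alpha_q$. No design with the same reservation vector has a smaller ratio.*
3. *As $q_m/k\to0$, the ratio $\alpha_q$ tends to the optimal value $1+\ln\theta$, uniformly in $\delta$.*

*Proof Sketch of Theorems 1–4.* The designs in Theorems 1, 2 and 4 all solve $\Phi=\max\{L,\alpha B\}$ with $\alpha B(m)=U$. Equation (5) is the derivative of $\Phi=\frac\alpha2B$. The upper bounds therefore follow from the sufficiency of (3). Optimality for a fixed reservation vector follows from its necessity. See Appendix C.

## 4 Conclusion

For regular designs, slowly rising batches of buyers are the worst case at every risk level. This one fact accounts for all four theorems of [1].

The authors of [1] conjecture that their general design can be refined to an optimal one. Theorem 4 provides the optimum among cPPM designs with a fixed nondecreasing reservation vector. We do not determine the optimum among all mechanisms with $\Delta$ price changes, which could also randomize the reservation vector.

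## Appendix A. Further Related Work

**Online Selection and Revenue Management.** Rising instances, the exponential price curve and the bound $1+\ln\theta$ come from work on online booking and knapsack problems [10, 11]. The same instances are used for posted prices in [1–3]. The closest predecessor of our Lemma 2 is the proof of Theorem 1 in [2]. That proof treats one price, where revenue alone suffices and no cap is needed.

**Analysis of Posted Prices.** Bounding revenue and utility separately is a standard technique [7, 8]. Reading one seed modulo one along a line is the idea behind systematic sampling. It is used for online rounding in [9] and in Appendix E of [1].

**Risk-Aware Randomized Algorithms.** Christianson et al. [4] introduced the CVaR competitive ratio and derived delay equations for ski rental and one-max search. Constraints on the tail of the realized ratio are studied in [5, 6].

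## Appendix B. Revisiting Theorem A: Intuition and Proof

### B.1 Intuition Behind the Cap

One would like to credit each buyer in the optimum with a $1/k$ share of the full revenue of every level priced below her value. This can overcount. Take $k=2$, $L=4$, fixed prices $4$ and $5$, and two buyers with values $6$ and $4$. The shares would be $4.5$ and $2$, but the welfare is $6$.

The first buyer arrived before the second level opened, so she should not claim a share of it. In exchange, she has a guaranteed utility of $2$. Capping her value at $4$ gives the correct total $2+2+2$.

### B.2 Proof of Theorem A

**Notation.** Fix an instance. Let $\sigma(s)$ be the index of the buyer who takes the last unit of the level at position $s$, or $\infty$ if that level never sells out. Set $\sigma=0$ on $(-1,0]$. Write $p\prec v$ if $p<v$ or $p=L$. For $v\in[L,U]$, define
$$X_v(r)=\sum_{j:\ \phi_j(r)\prec v}\frac{q_j}k\,\phi_j(r),\qquad z_v=\sup\{s:\Phi(s)\prec v\},$$
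with $\sup\emptyset=0$.

**Monotone Sell-Out Times.** We state the first lemma on an initial segment so that it can also be used to construct designs. For a regular design it applies with $z=m$.

**Lemma 1.** *Let $a\in\{0,1\}$ and $a\le z\le m$. Suppose that $\Phi$ is nonnegative on $(0,z]$ and constant on $(0,a]$, and that $q$ and $\Phi$ are nondecreasing on $(a,z]$. Then $\sigma$ and $G$ are nondecreasing on $(-1,z]$.*

*Proof.* The index $\sigma(s)$ is that of the $q(s)$-th buyer after $\sigma(s-1)$ whose value is at least $\Phi(s)$. So both $F=\sigma$ and $F=G$ obey a recursion
$$F(s)=H\big(F(s-1),q(s),\Phi(s)\big),$$
where $H$ is nondecreasing in each argument and is at least its first argument.

The function $F$ is nondecreasing on $(-1,a]$ and constant on $(a-1,a]$, and it never falls below that constant afterwards. This settles all pairs $s\le s'$ with $s\le a$. For $a<s\le s'$, induction on $\lceil s'\rceil$ gives $F(s-1)\le F(s'-1)$, and the recursion gives $F(s)\le F(s')$. ∎

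**A Welfare Bound for Every Seed.**

**Lemma 2.** *Fix a regular design and a set $O$ of at most $k$ buyers. There are numbers $w_t\in[L,v_t]$, independent of the seed, such that in every run $r$,*
$$\mathrm{ALG}(r)\ \ge\ \sum_{t\in O}\big(v_t-w_t+X_{w_t}(r)\big). \tag{6}$$

*Proof.* Let $h_t$ be the supremum, over all runs, of the price facing buyer $t$. An empty stock counts as price $+\infty$. Put $w_t=\min\{v_t,h_t\}$.

*Utility.* If $w_t<v_t$, then buyer $t$ buys in every run and pays at most $w_t$. Utilities are nonnegative, so their total is at least $\sum_{t\in O}(v_t-w_t)$.

*Revenue.* We first show that
$$\Phi(s)<w_t\quad\Longrightarrow\quad\sigma(s-1)<t. \tag{7}$$
Choose a run $r'$ in which $t$ faces a price above $\Phi(s)$. Suppose that $j$ levels of this run have sold out before $t$, and put $s'=j+r'$. Then $\sigma(s'-1)<t$. Also $s'>s$, since either $s'>m$ or $\Phi(s')>\Phi(s)$. Lemma 1 now gives (7).

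Consider a level of run $r$ at a position $s$ with $\Phi(s)>L$. Let $n$ be the number of buyers $t\in O$ with $\Phi(s)<w_t$. By (7), each of them arrives after this level opens, and each can afford it. So the level either sells out or serves all $n$ of them. It sells at least $\min\{q(s),n\}\ge q(s)n/k$ units.

The levels of run $r$ priced at $L$ come first, and every buyer accepts that price. If they hold $Q$ units in total, they sell $\min\{Q,T\}\ge Q|O|/k$ units.

Multiplying these counts by the prices and adding shows that the revenue is at least $\sum_{t\in O}X_{w_t}(r)$. Adding the utility bound gives (6). ∎

**Computing the CVaR.** The set $\{s:\Phi(s)\prec v\}$ is an initial segment of $(0,m]$ with right endpoint $z_v$. Let $S$ be the point of $(z_v-1,z_v]$ congruent to $R$ modulo $1$. Then $S$ is uniform on that interval, and $X_v(R)=G(S)$ whenever $S\ne z_v$. Since $G$ is nondecreasing by Lemma 1, (F2) gives
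$$\mathsf{CVaR}_\delta[X_v]=B(z_v). \tag{8}$$

**Sufficiency.** Assume (3). Then $\alpha\ge1$, because $B(m)\le U$.

We claim that $v\le\alpha B(z_v)$ for every $v\in[L,U]$. If $z_v=m$, this follows from $U\le\alpha B(m)$. Otherwise, every $s>z_v$ has $\Phi(s)\ge v$ and $\Phi(s)>L$. Hence $v\le\Phi(s)\le\alpha B(s)$, and we let $s\downarrow z_v$.

Apply Lemma 2 to an optimal set $O$. By (F1) and (8),
$$\mathsf{CVaR}_\delta[\mathrm{ALG}]\ \ge\ \sum_{t\in O}\big(v_t-w_t+B(z_{w_t})\big)\ \ge\ \sum_{t\in O}\Big(v_t-w_t+\frac{w_t}\alpha\Big)\ \ge\ \frac{\mathrm{OPT}}\alpha .$$

**Necessity.** This direction is used only for optimality statements. Suppose that the design is $\alpha$-competitive. Fix $v\in(L,U]$ and a positive integer $n$, and put $\epsilon=(v-L)/n$. Send $k$ buyers at each of the values $L,L+\epsilon,\dots,v-\epsilon$, in this order.

Only units priced below $v$ can sell. A unit priced at $p$ is gone by the end of the first batch of value at least $p$, so its buyer has value below $p+\epsilon$. Hence $\mathrm{ALG}\le k(X_v+\epsilon)$, while $\mathrm{OPT}=k(v-\epsilon)$. Letting $n\to\infty$ and using (8) gives $v\le\alpha B(z_v)$.

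The function $B$ is nondecreasing because $G$ is. Taking $v=U$ gives $U\le\alpha B(m)$. If $\Phi(z)>L$, take $v=\Phi(z)$. Then $z_v\le z$, so $\Phi(z)\le\alpha B(z)$. This proves (3) and completes the proof of Theorem A. ∎

## Appendix C. Revisiting Theorems 1–4: Checking the Pricing Designs

### C.1 Proof of Theorem 1

For $\delta=1$, definition (1) gives
$$B(z)=\frac1k\int_0^zq(s)\Phi(s)\,ds=\int_0^y\psi,\qquad\text{where } y=\frac1k\int_0^zq(s)\,ds\ \text{ and }\ \Phi(z)=\psi(y).$$
Now $\alpha\int_0^y\psi$ equals $\alpha Ly\le L$ for $y\le1/\alpha$, and equals $\psi(y)$ for $y\ge1/\alpha$. Since $\psi(1)=U$, condition (3) holds.

The lower bound is known [2, Lemma 2], and we include the standard argument. Send batches of $k$ buyers with values $a_i=L\theta^{i/n}$ for $i=0,\dots,n$. Let $W_i$ be the expected welfare of a $\beta$-competitive algorithm after batch $i$, with $W_{-1}=0$. The input may stop after any batch, and CVaR is at most the mean, so $W_i\ge ka_i/\beta$. Counting expected sales gives
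$$k\ \ge\ \sum_{i=0}^n\frac{W_i-W_{i-1}}{a_i}=\frac{W_n}{a_n}+\sum_{i=0}^{n-1}W_i\Big(\frac1{a_i}-\frac1{a_{i+1}}\Big)\ \ge\ \frac k\beta\Big(1+n\big(1-\theta^{-1/n}\big)\Big).$$
Letting $n\to\infty$ gives $\beta\ge1+\ln\theta$. ∎

### C.2 Proof of Theorem 2

For $\delta=1$, formula (4) is the design of Theorem 1. For $\delta<1$, we use the case $m=1$ of Theorem 4, which is proved independently in C.4.

Here $\alpha B(x)=\frac\alpha\delta\int_0^{(x-\tau)_+}\phi_1$. Put $b=\tau+\delta/\alpha$. On $[0,b]$, formula (4) gives $\phi_1=L\ge\alpha B$, with equality at $b$. For $x>b$, termwise differentiation gives $\phi_1'(x)=\frac\alpha\delta\phi_1(x-\tau)=\alpha B'(x)$. So (4) is $\Phi^\alpha$, and $\phi_1(1)=U$ holds exactly when $\alpha=\alpha_q$.

An arbitrary static scheme posts one random price. Moving that price to the nearest point of $[L,U]$ never lowers welfare. The quantile function of the resulting price is a design with $m=1$, so its ratio is at least $\alpha_q$. ∎

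### C.3 Proof of Theorem 3

Define $\Phi$, $G$ and $B$ from the given functions as in Section 2.1. For $i\ge2$, multiply the right side of (2) by $c$. The result has value $\phi_i(0)$ at $x=0$. Its derivative is the right side of (5), since the terms with $j=1$ add up to a constant. Together with the equation for $\alpha$, this gives
$$\Phi(z)=\tfrac\alpha2B(z)\ \text{ for }z\in(1,m],\qquad \tfrac\alpha2B(m)=U .$$

Next we check monotonicity, truncating all intervals at $m$. The function $G$ is nondecreasing on $(-1,1]$. Suppose it is nondecreasing on $(-1,z]$ for some $z\ge1$. By (1), $\Phi=\frac\alpha2B$ is nonnegative and nondecreasing on $(1,z+\tau]$. Lemma 1 with $a=1$ then shows that $G$ is nondecreasing on $(-1,z+\tau]$. After finitely many steps, $\Phi$ is nondecreasing on $(1,m]$, and so $\Phi\le U$.

The price $\phi_2(0)=\alpha q_1L/(2k)$ may be below $L$. Replace $\Phi$ by $\max\{L,\Phi\}$. This changes no buyer's decision and does not decrease $B$. The result is a regular design that satisfies (3) with $\alpha/2$ in place of $\alpha$, so Theorem A applies. ∎

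### C.4 Proof of Theorem 4

By (1), $B(z)$ is a nonnegative linear functional of the restriction of $\Phi$ to $(0,z-\tau]$. The equation $\Phi=\max\{L,\alpha B\}$ therefore determines $\Phi^\alpha$ successively on $(0,\tau]$, $(\tau,2\tau]$, and so on. Induction over these finitely many intervals gives three properties:

- $\Phi^\alpha(z)$ is nondecreasing in $z$, by Lemma 1 with $a=0$, as in C.3.
- $\Phi^\alpha(z)$ is nondecreasing in $\alpha$, and is continuous in $\alpha$ by bounded convergence.
- Every design with this reservation vector and $\Phi\le\max\{L,\alpha B\}$ satisfies $\Phi\le\Phi^\alpha$.

*Part 1.* Let $B^\alpha$ correspond to $\Phi^\alpha$, and put $f(\alpha)=\alpha B^\alpha(m)$. This function is continuous and strictly increasing, and $f(\alpha)\ge\alpha L$. For $\alpha=1$ the solution is the constant $L$, so $f(1)=L$. Hence $f(\alpha)=U$ has exactly one root $\alpha_q$. By (2), this is the equation in the statement.

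*Part 2.* We have $\Phi^{\alpha_q}(m)=U$, so $\Phi^{\alpha_q}$ is a regular design. It is $\alpha_q$-competitive by Theorem A. Conversely, suppose a design with the same reservation vector is $\alpha$-competitive. Theorem A and the third property give $U\le\alpha B(m)\le f(\alpha)$, so $\alpha\ge\alpha_q$.

*Part 3.* Fix $\alpha>1+\ln\theta$. Put $\eta=q_m/k$ and $b_j=\alpha B^\alpha(j)$, so that $b_0=0$. By (2) and the monotonicity of $\Phi^\alpha$,
$$b_j-b_{j-1}=\frac{\alpha q_j}{k\delta}\int_0^\delta\phi_j\ \ge\ \frac{\alpha q_j}k\max\{L,b_{j-1}\}.$$
Let $i$ be the first index with $q_1+\dots+q_i\ge k/\alpha$. Then $b_i\ge L$ and $\sum_{j>i}q_j/k\ge1-1/\alpha-\eta$. Using $\ln(1+x)\ge x/(1+x)$, we obtain
$$\ln\frac{f(\alpha)}L\ \ge\ \sum_{j>i}\ln\Big(1+\frac{\alpha q_j}k\Big)\ \ge\ \frac{\alpha-1-\alpha\eta}{1+\alpha\eta}.$$
The right side does not depend on $\delta$ and exceeds $\ln\theta$ for all sufficiently small $\eta$. For such $\eta$ we have $f(\alpha)>U$, so $\alpha_q<\alpha$. Finally, $\alpha_q\ge1+\ln\theta$ by the lower bound in C.1. ∎
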